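# Discounted Neural Lyapunov MPC: The Exact Worst-Case Window of Stabilizing Terminal Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural Lyapunov Model Predictive Control (MPC) uses a Lyapunov function of a demonstrator, multiplied by a weight $\alpha$, as the terminal cost of a discounted problem. We determine exactly which weights, discount factors and horizons give uniform exponential stability over all systems whose local Lyapunov certificate has given constants. The model is assumed perfect and the MPC problem is solved to optimality. For a horizon $N\ge2$ and a discount $\gamma<1$, the stabilizing weights form a *bounded* interval, which is non-empty if and only if $\gamma$ exceeds a threshold independent of $N$. We also obtain the exact worst-case local convergence rate and the exact cost level below which attraction is guaranteed. On one fixed Lipschitz system, increasing $\alpha$ produces non-convergent trajectories arbitrarily close to the origin. Finally, for Lipschitz surrogate models and a horizon-independent range of weights, we show that the tolerable additive model error has order $(1+\gamma+\dots+\gamma^{N-1})^{-1/2}$, and that this order is optimal.

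## I. Introduction

A Lyapunov function learned from demonstrations certifies that some stabilizing policy exists, even when that policy is unknown. MPC can turn such a certificate into a controller by using it as a terminal cost. The designer must then choose a horizon $N$, a terminal weight $\alpha$ and, when the controller is combined with reinforcement learning, a discount factor $\gamma$.

Mittal et al. [1, Theorem 2] analysed this scheme for sufficiently large $\alpha$. For $N>1$ and $\gamma<1$, their theorem gives convergence to a subset of the safe set. Convergence to the origin is obtained only if the terminal cost is the optimal value function, or if control is handed back to the demonstrator. Their lower bound on $\gamma$ tends to one as $N$ grows. Their admissible model error decays like $L^{-N}$, where $L$ is the Lipschitz constant of the model.

Our main contribution replaces these sufficient conditions with a necessary and sufficient one. It is stated for the class of all systems whose certificate has contraction factor $\lambda$ and cost ratio $\kappa$, both defined in Section II. With a perfect model and $N\ge2$, some weight gives uniform exponential stability on this class if and only if

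$$\gamma>\frac{\kappa-1}{\kappa-\lambda}.$$

The weights that do so form an interval $(\alpha_-,\alpha_+)$, and $\alpha_+$ is finite for every $\gamma<1$. Without discounting, a larger weight enlarges the certified Region of Attraction (ROA) [2], [3]. With discounting, it can destroy stability. The same analysis gives the exact worst-case rate and ROA level.

For surrogate models, and for weights in a horizon-independent part of the interval, we improve the error margin from order $L^{-N}$ to order $N^{-1/2}$ when $\gamma=1$, and to a constant when $\gamma<1$. A linear plant shows that this dependence is optimal.

## II. Preliminaries and Assumptions

*a) Controlled dynamical system:* We study

$$x(t+1)=f(x(t),u(t)),\qquad f(0,0)=0,$$

where $f$ is continuous and $u(t)$ lies in a compact set $\mathbb U\ni0$. The state constraint $x\in\mathbb X$ is soft, and its penalty is part of the stage cost:

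$$\ell(x,u)=x^TQx+u^TRu+\ell_{\mathbb X}(x),\qquad Q,R\succ0 .$$

The function $\ell_{\mathbb X}\ge0$ is locally Lipschitz and vanishes on $\mathbb X$. We write $a_+=\max\{a,0\}$.

*b) Lyapunov conditions:* Let $V$ be continuous and bounded above and below by positive multiples of $\|x\|^2$. It need not be a neural network. Fix $\lambda\in(0,1)$, $\kappa\ge1$ and $l_s>0$.

**Assumption 1.** The inequality $V(x)\le\ell(x,u)$ holds for all $x,u$. The set $\mathbb X_s=\{x:V(x)\le l_s\}$ lies in $\mathbb X$, and some policy $K_0:\mathbb X_s\to\mathbb U$ satisfies

$$V(f(x,K_0(x)))\le\lambda V(x),\qquad \ell(x,K_0(x))\le\kappa V(x),\qquad x\in\mathbb X_s .$$

A system, together with its costs and constraints, is called *admissible* if it satisfies Assumption 1 with the given $(\lambda,\kappa,l_s)$.

The first inequality is a normalization. The stability proof in [1] uses $l_\ell\|x\|^2\le V\le L_V\|x\|^2$, $\ell\ge l_\ell\|x\|^2$ and $\ell(x,K_0(x))\le L_\ell\|x\|^2$. Multiply $V$ and $l_s$ by $l_\ell/L_V$ and divide $\alpha$ by the same number. The controller is unchanged, and Assumption 1 holds with $\kappa=L_\ell L_V/l_\ell^2$. In these units, [1] requires $\alpha\ge\kappa/(\gamma(1-\lambda))$.

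*c) Approach rationale:* A large terminal weight can make an expensive manoeuvre worthwhile, and discounting makes it cheaper to perform that manoeuvre later. A receding horizon controller may therefore plan it at every step and never execute it. We bound the benefit of waiting with a scalar recursion. We then turn that recursion into a control system on which the bound is attained in the limit.

*d) Surrogate model:* For the robustness result, predictions use a continuous model $\hat f$. Assumption 1 still refers to the true plant $f$.

**Assumption 2.** On the set of points within distance one of $\{V\le2\alpha l_s\}$, and for all $u\in\mathbb U$:

- $\|f(x,u)-\hat f(x,u)\|\le\mu$;
- $\hat f(\cdot,u)$ is $L$-Lipschitz, with $L\ge1$;
- $\sqrt V$ and $\sqrt{\ell(\cdot,u)}$ are $\Lambda$-Lipschitz.

The last condition holds for the stage cost above and for the network of [1], whose square root is the norm of a locally Lipschitz map.

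## III. Discounted Neural Lyapunov MPC

Given $N\ge1$, $\gamma\in(0,1]$ and $\alpha>0$, the controller solves

$$J(x)=\min_{u_0,\dots,u_{N-1}\in\mathbb U}\ \sum_{i=0}^{N-1}\gamma^i\ell(x_i,u_i)+\gamma^N\alpha V(x_N),\tag{1}$$

where $x_0=x$ and $x_{i+1}=f(x_i,u_i)$, and applies $u_0$. We call an input sequence a *plan*. All results hold for every choice among the globally optimal plans.

### A. Stability and Region of Attraction

Define

$$B_0=\alpha,\qquad B_k=\kappa+\gamma\lambda B_{k-1},\qquad B_\infty=\frac{\kappa}{1-\gamma\lambda}.$$

Then $B_k=B_\infty+(\gamma\lambda)^k(\alpha-B_\infty)$, and $B_k>1$ for $k\ge1$. By induction, following $K_0$ for $k$ steps from $x\in\mathbb X_s$ costs at most $B_kV(x)$, terminal cost included.

For $k\ge1$ put

$$m_k(y)=\min\{l_s,\ y/B_k\},\qquad h_k(y)=y-m_k(y).$$

For a cost level $c\ge0$, define $y_1,\dots,y_N$ and $v_1,\dots,v_N$ by

$$y_1=c,\qquad v_j=m_{N-j+1}(y_j),\qquad y_{j+1}=(y_j-v_j)/\gamma,\tag{2}$$

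and set

$$P(c)=\sum_{j=1}^{N-1}\gamma^jv_j+\gamma^N\alpha v_N,\qquad F(c)=\begin{cases}P(c),&N=1,\\ \min\{\gamma c,\,P(c)\},&N\ge2.\end{cases}$$

Finally, let $\rho(c)=h_N(c)/F(c)$ for $c>0$. Lemma 1 in the Appendix shows that $\rho$ is non-decreasing, and that for small $c$ it equals

$$\rho_0=\begin{cases}\lambda+\dfrac{\kappa-1}{\gamma\alpha},&N=1,\\[3mm] \dfrac{1-1/B_N}{\gamma\left[1-(1-\alpha/B_1)_+\prod_{k=2}^N(1-1/B_k)\right]},&N\ge2.\end{cases}\tag{3}$$

If $\rho_0<1$, the equation $\rho(c)=1$ has a unique solution, which we denote by $c^\star$.

**Theorem 1 (Exact rate and ROA level).** *Consider the MPC (1) with a perfect model.*

1. *If $\rho_0<1$ and $0<c<c^\star$, then for every admissible system the set $\{J\le c\}$ is invariant, and trajectories starting in it satisfy*
$$V(x(t))\le J(x(t))\le\rho(c)^tJ(x(0)).$$
2. *For every $r\in(0,\rho_0)$ there are an admissible system and $\delta>0$ with the following property. For each $v\in(0,\delta]$, some initial state with $V(x(0))=v$ gives $V(x(t))\ge r^tv$ for all $t$ with $r^tv\le\delta$.*
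3. *If $\rho(c)>1$, and in particular if $\rho_0<1$ and $c>c^\star$, then some admissible system has a trajectory with $J(x(0))<c$ that stays bounded away from the origin.*

*The systems in items 2 and 3 are globally Lipschitz, with three states, one input, box constraints, $V=\|x\|^2$, $Q=I$ and $R=1$.*

We say that the MPC is *uniformly exponentially stabilizing* if there are $C,\delta>0$ and $r<1$ such that $V(x(t))\le Cr^tV(x(0))$ for every admissible system, whenever $V(x(0))\le\delta$. Since $J\le B_NV$ on $\mathbb X_s$, Theorem 1 shows that this holds **if and only if $\rho_0<1$**. If $\rho_0>1$, the origin is unstable for some admissible system.

### B. Choice of the Terminal Weight

Write $D=1/(1-\gamma)$, with $D=\infty$ for $\gamma=1$. Let $\Gamma_k=\sum_{i=0}^{k-1}\gamma^i$ and $S_k=\Gamma_k+\gamma^k\alpha$. Define

$$\gamma_\star=\frac{\kappa-1}{\kappa-\lambda},\qquad \alpha_1=\frac{\kappa-1}{\gamma(1-\lambda)},\qquad \alpha_+=B_\infty+\frac{D-B_\infty}{(\gamma\lambda)^N}.$$

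Clearing denominators gives

$$\gamma>\gamma_\star\iff\alpha_1<B_\infty\iff B_\infty<D.\tag{4}$$

**Theorem 2 (Stabilizing weights).**

1. *For $N=1$, we have $\rho_0<1$ if and only if $\alpha>\alpha_1$. In that case $c^\star=l_sS_1$ and $\mathbb X_s\subset\{J<c^\star\}$.*
2. *For $N\ge2$, the rate $\rho_0$ is non-increasing in $\alpha$ on $(0,B_\infty]$ and increasing on $[B_\infty,\infty)$. Its minimum is $(\kappa-1+\gamma\lambda)/(\gamma\kappa)$.*
3. *For $N\ge2$, no weight gives $\rho_0<1$ if $\gamma\le\gamma_\star$. If $\gamma>\gamma_\star$, the weights with $\rho_0<1$ form an interval $(\alpha_-,\alpha_+)$, where $0\le\alpha_-\le\alpha_1$.*
4. *For $N\ge2$, $\gamma>\gamma_\star$ and $\alpha_1<\alpha<\alpha_+$, we have $c^\star=l_s\min\{S_N,D\}$ and $\mathbb X_s\subset\{J<c^\star\}$.*

Thus $\alpha=B_\infty$ gives the best worst-case local rate at every horizon $N\ge2$. The endpoint $\alpha_-$ can be found from (3) by bisection. For example, with $\kappa=2$, $\lambda=0.5$, $\gamma=0.8$ and $N=2$, we get $\alpha_-\approx2.3$ and $\alpha_+=13.75$. The analysis in [1] requires $\alpha\ge5$.

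The next statement concerns the candidate ROA of [1],

$$\Upsilon=\{x:J(x)\le\Gamma_Nd+\gamma^N\alpha l_s\},\qquad d=\inf_{x\notin\mathbb X_s}\ell(x,0)\ \ge l_s .$$

**Corollary 1.** *Under Assumption 1, with a perfect model and $B_\infty\le\alpha<D$, the origin is exponentially stable and attracts all of $\Upsilon$, for every $N\ge1$.*

### C. Robustness with Surrogate Models

**Theorem 3 (Robustness).** *Let Assumptions 1 and 2 hold, let $B_\infty<\alpha<D$, and let (1) be solved with $\hat f$ in place of $f$. There are $\bar q<1$ and $C>0$, depending only on $(\alpha,\gamma,\lambda,\kappa,L,\Lambda)$, such that the following holds for every $N\ge1$. If $C\,\Gamma_N\mu^2\le\min\{1,l_s\}$ and $x(0)\in\mathbb X_s$, then the true plant satisfies*

$$V(x(t))\le\bar q^{\,t}\alpha V(x(0))+C\,\Gamma_N\mu^2,\qquad t\ge0 .$$

*With the other constants fixed, $\bar q$ and $C$ can be chosen uniformly on compact sets of such pairs $(\alpha,\gamma)$, including those with $\gamma=1$.*

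The offset vanishes with the model error, also when $\gamma<1$. The horizon enters only through $\Gamma_N\le\min\{N,D\}$. All proofs for this section are in the Appendix.

## IV. Examples

Both examples have state $x=(z,\xi)\in\mathbb R^2$, with $\mathbb U=[-1,1]$, $\mathbb X=[-2,2]^2$, $V=\|x\|^2$, $Q=I$ and $R=1$.

*a) One system on which large weights fail:* The systems in Theorem 1 depend on the MPC parameters. The following Lipschitz system does not:

$$z^+=\min\Big\{|z|,\ 2\big(|z|-\big|u-|z|\big|\big)_+\Big\},\qquad \xi^+=\tfrac12|\xi|+\tfrac12E(z,u),$$

where $E(z,u)=\min\{\,|u-|z||,\ |u^2-|z||\,\}$. With $K_0=0$, it is admissible for $\lambda=1/2$, $\kappa=1$ and $l_s=1$. By Theorems 1 and 2, all of $\mathbb X_s$ is attracted to the origin if $N=1$, if $\gamma=1$, or if $\alpha<\alpha_+$.

**Proposition 1.** *Let $\gamma<1$, $N\ge2$ and*

$$(4/\gamma)^{N/3}\alpha^{-1/3}\le z<(1-\gamma)/4 .$$

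*Then the closed loop starting at $(z,0)$ satisfies $z(t)=z$ for all $t$.*

*Proof.* Consider a state $(z,\xi)$ with $0\le\xi\le1$. Every plan has $\xi_i\ge2^{-i}\xi$ and $\xi_N\ge2^{-N}(\xi+E_0)$, where $E_0=E(z,u_0)$. Subtract from every plan's cost the contribution of the sequence $2^{-i}\xi$.

The plan $(z,\sqrt z,0,\dots,0)$ has $z_1=z$, $z_2=0$ and $E=0$ throughout. Its remaining cost is $2z^2+\gamma(z^2+z)<z$. An optimal plan therefore satisfies

$$z^2+u_0^2+\alpha(\gamma/4)^NE_0^2<z .$$

This gives $E_0<z^2$ and $|u_0^2-z|>z^2$. Hence $|u_0-z|<z^2\le z/2$. It follows that $z^+=z$ and $0\le\xi^+\le1$, so the argument repeats. ∎

For this system and any $\gamma<1$, $N\ge2$, the largest centred ball inside the ROA shrinks to a point as $\alpha\to\infty$.

*b) The order of the error margin:* Take the linear plant $(z,\xi)^+=(0,u)$. It is admissible with $K_0=0$, $\kappa=1$ and $\lambda=l_s=1/2$.

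**Proposition 2.** *Let $N\ge2$, $\alpha\ge1$, $\gamma\ge1/2$ and $0<\mu\le1$. There is a surrogate with error at most $\mu$, $2$-Lipschitz in the state, for which the closed loop starting at the origin satisfies*

$$V(x(t))\ge\min\{1,\ \Gamma_N\mu^2/12\},\qquad t\ge1 .$$

*Proof.* Put $W=S_N-1\ge\gamma\Gamma_N$ and $b=\sqrt{(1+\gamma)/W}$. Let the surrogate be $\xi^+=u$ and

$$z^+=\max\big\{\min\{|z|,\mu\},\ \mu-\min\{b|u|,\mu/2\}-2|z|\big\}\in[0,\mu].$$

The true state always has $z=0$. From there the surrogate predicts $z_1=\mu-\min\{b|u_0|,\mu/2\}\ge\mu/2$, and then $z_i=z_1$ whatever the later inputs are. These inputs are therefore zero at the optimum, and the cost is $\xi^2+W(b^2u_0^2+z_1^2)$.

The minimizers satisfy $|u_0|=\min\{1,\mu/(2b)\}$. Thus $V(x(t))=\min\{1,W\mu^2/(4+4\gamma)\}$ for $t\ge1$. The claim follows from $\gamma/(4+4\gamma)\ge1/12$. ∎

Once $\Gamma_N\mu^2>6$, the state leaves $\mathbb X_s$ permanently. The factor $\Gamma_N$ in Theorem 3 is therefore needed both in the margin and in the offset.

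## V. Related Work

Terminal cost arguments for MPC are surveyed in [4]. Removing the terminal constraint by weighting a local Lyapunov function is due to Limon et al. [2], and was recently extended to finite tails in [3]. Both works are undiscounted. Corollary 1 adapts their argument.

Comparing a plan with candidates that switch policy at each predicted state comes from Grüne [5], as does the idea of realizing a worst-case cost sequence by a system. Closed formulas were given in [6]. The closest result with a general terminal cost is that of Köhler, Zeilinger and Grüne [7, Theorem 7]. For $\gamma=1$, $\alpha<B_\infty$ and a global certificate, the inequality $\rho_0<1$ coincides with their sufficient condition. They show that a large terminal cost can weaken performance guarantees, but an upper stability limit $\alpha_+$ does not arise in their undiscounted setting. Sufficient ROA estimates under local assumptions appear in [8], [9]. Theorem 1 treats discounting and a local certificate together, with converses for both the rate and the level.

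For infinite horizons, sufficient conditions of the form $B<1/(1-\gamma)$, where $B$ bounds the ratio of value to stage cost, are known [10], [11]. Condition (4) has this form. We show that it is also necessary on the admissible class, for every $N\ge2$ and every weight. Finite discounted horizons were studied in [12].

Moldenhauer et al. [13] treat discounted MPC without a terminal cost, under global cost controllability. Their nominal condition is $B(1-\gamma)+B^2e^{-N/B}<1$, which requires a long horizon. For model errors proportional to $\|x\|+\|u\|$, they obtain a margin that is uniform in $N$. The proof of Theorem 3 borrows their idea of propagating errors over a bounded number of steps. Proposition 2 shows that such uniformity is impossible at $\gamma=1$ for the additive errors considered in [1].

## VI. Conclusions

We characterized the parameters for which discounted MPC with a scaled Lyapunov terminal cost is uniformly exponentially stabilizing. For $N\ge2$ and $\gamma<1$, the weight has an upper limit, so a search over $\alpha$ should be bounded on both sides. For $B_\infty<\alpha<D$, we also found the optimal dependence of the model error margin on the horizon.

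Exactness here refers to the worst admissible system, and a particular plant may tolerate more weights. We do not decide convergence for individual systems in the boundary cases $\rho_0=1$ and $J=c^\star$. Inexact solvers, and certificates that fail near the origin, remain to be studied.

## References

[1] M. Mittal, M. Gallieri, A. Quaglino, S. S. Mirrazavi Salehian, J. Koutník, "Neural Lyapunov model predictive control: Learning safe global controllers from sub-optimal examples," arXiv:2002.10451.

[2] D. Limon, T. Alamo, F. Salas, E. F. Camacho, "On the stability of constrained MPC without terminal constraint," *IEEE Trans. Autom. Control* 51(5), 2006.

[3] M. Perez, I. Sanchez, F. Fele, D. Limon, "On the recursive feasibility and stability of MPC without terminal constraints," arXiv:2611.23017.

[4] D. Q. Mayne, J. B. Rawlings, C. V. Rao, P. O. M. Scokaert, "Constrained model predictive control: Stability and optimality," *Automatica* 36(6), 2000.

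[5] L. Grüne, "Analysis and design of unconstrained nonlinear MPC schemes for finite and infinite dimensional systems," *SIAM J. Control Optim.* 48(2), 2009.

[6] L. Grüne, J. Pannek, M. Seehafer, K. Worthmann, "Analysis of unconstrained nonlinear MPC schemes with time varying control horizon," arXiv:1006.2529.

[7] J. Köhler, M. N. Zeilinger, L. Grüne, "Stability and performance analysis of NMPC: Detectable stage costs and general terminal costs," arXiv:2110.11021.

[8] A. Boccia, L. Grüne, K. Worthmann, "Stability and feasibility of state constrained MPC without stabilizing terminal constraints," *Syst. Control Lett.* 72, 2014.

[9] J. Köhler, F. Allgöwer, "Stability and performance in MPC using a finite-tail cost," arXiv:2101.04738.

[10] V. Gaitsgory, L. Grüne, C. M. Kellett, S. R. Weller, "Stabilization with discounted optimal control: The discrete time case," preprint, University of Bayreuth, 2016.

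[11] R. Postoyan, L. Buşoniu, D. Nešić, J. Daafouz, "Stability analysis of discrete-time infinite-horizon optimal control with discounted cost," *IEEE Trans. Autom. Control* 62(6), 2017.

[12] M. Granzotto, R. Postoyan, L. Buşoniu, D. Nešić, J. Daafouz, "Finite-horizon discounted optimal control: Stability and performance," *IEEE Trans. Autom. Control* 66(2), 2021.

[13] R. H. Moldenhauer, K. Worthmann, R. Postoyan, D. Nešić, M. Granzotto, "Discounted MPC and infinite-horizon optimal control under plant-model mismatch: Stability and suboptimality," arXiv:2604.08521.

## Appendix: Proof of the Theorems

### Proof of Theorem 1

Let $g(y)=y-\alpha m_1(y)$. Summing $\gamma^jv_j=\gamma^jy_j-\gamma^{j+1}y_{j+1}$ over $j<N$ gives $P(c)=\gamma c-\gamma^Ng(y_N)$. Hence

$$F(c)=\gamma c-\gamma^Ng_+(y_N)\qquad(N\ge2).\tag{5}$$

The function $g_+$ is convex, non-negative and zero at the origin. It is therefore non-decreasing on $[0,\infty)$.

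**Lemma 1.** *The function $F$ is concave and non-decreasing, with $F(0)=0$ and $F(c)>0$ for $c>0$. The function $\rho$ is non-decreasing and equals (3) near zero. If $\rho_0<1$, there is a finite $c^\star>0$ such that $\rho<1$ on $(0,c^\star)$ and $\rho>1$ on $(c^\star,\infty)$.*

*Proof.* Each $h_k$ is convex and strictly increasing on $\mathbb R$, with $h_k(0)=0$. So each $y_j$ is convex and increasing in $c$, and each $v_j$ is non-decreasing and positive for $c>0$. This gives monotonicity and positivity of $F$. Concavity follows from (5) if $N\ge2$, and from $F=\gamma\alpha m_1$ if $N=1$.

Consequently $h_N(c)/c$ is non-decreasing and $F(c)/c$ is non-increasing, so $\rho$ is non-decreasing. For small $c$ we have $v_j=y_j/B_{N-j+1}$ for all $j$. Then $\gamma^{N-1}y_N=c\prod_{k=2}^N(1-1/B_k)$, which yields (3).

Finally, $F-h_N$ is concave and vanishes at zero. It tends to $-\infty$ because $F$ is bounded. If $\rho_0<1$, it is positive near zero, so it has exactly one positive root and is negative beyond it. ∎

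**Lemma 2.** *For every admissible system and every $x$, the closed-loop successor $x^+$ satisfies $F(J(x^+))\le h_N(J(x))$.*

*Proof.* Let $x_0=x,\ x_1=x^+,\dots,x_N$ be the optimal prediction, with stage costs $\ell_i$. Put $\tau=J(x)-\ell_0$. Either $V(x)>l_s$ or $J(x)\le B_NV(x)$. In both cases $\ell_0\ge V(x)\ge m_N(J(x))$, so $\tau\le h_N(J(x))$. It remains to show that $\tau\ge F(c)$ for $c=J(x_1)$.

Define $\tilde y_1=c$ and $\tilde y_{j+1}=(\tilde y_j-\ell_j)/\gamma$, so that

$$c=\sum_{i=1}^{j-1}\gamma^{i-1}\ell_i+\gamma^{j-1}\tilde y_j,\qquad1\le j\le N .$$

If $x_j\in\mathbb X_s$, a candidate plan at $x_1$ follows the prediction to $x_j$ and then uses $K_0$ for $N-j+1$ steps. Its cost is at least $c$, so $\tilde y_j\le B_{N-j+1}V(x_j)$. If $x_j\notin\mathbb X_s$, then $V(x_j)>l_s$. In both cases

$$V(x_j)\ge m_{N-j+1}(\tilde y_j).\tag{6}$$

For $N=1$, this gives $\tau=\gamma\alpha V(x_1)\ge F(c)$.

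For $N\ge2$, (6) and $\ell_j\ge V(x_j)$ give $\tilde y_{j+1}\le h_{N-j+1}(\tilde y_j)/\gamma$. By induction, $\tilde y_j\le y_j$. Moreover,

$$\gamma c-\tau=\gamma^N\big(\tilde y_N-\alpha V(x_N)\big).$$

If $\tilde y_N<0$, the right side is negative. Otherwise (6) bounds it by $\gamma^Ng_+(\tilde y_N)\le\gamma^Ng_+(y_N)$. In both cases (5) gives $\tau\ge F(c)$. ∎

The lemma also holds if the constraint penalty is left undiscounted, as in the appendix of [1]. In that case, give $\ell_{\mathbb X}(x_i)$ the weight $\gamma^{-i}$ inside $\ell_i$. The bounds on the shifted candidates remain valid, and a terminal penalty only increases $\tau$.

*a) Item 1.* Let $0<J(x)\le c<c^\star$. The lemmas give $F(J(x^+))\le h_N(J(x))<F(J(x))$, so $J(x^+)<J(x)$. By concavity of $F$ and convexity of $h_N$,

$$\frac{F(c)}{c}J(x^+)\le F(J(x^+))\le h_N(J(x))\le\frac{h_N(c)}{c}J(x).$$

Thus $J(x^+)\le\rho(c)J(x)$. If $J(x)=0$, Lemma 2 gives $J(x^+)=0$. The claim follows since $V\le J$.

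*b) Construction for items 2 and 3.* For item 2, take the given $r$ and choose $c>0$ so small that all $v_j<l_s$. For item 3, take the given $c$ and $r=1$. In both cases $rF(c)<h_N(c)$, that is,

$$v_1+rF(c)<c.\tag{7}$$

We distinguish **case A**, in which $F(c)=P(c)$, from **case B**, in which $N\ge2$ and $F(c)=\gamma c<P(c)$.

Call an index $j$ *inner* if $v_j<l_s$. For an inner index, $y_j=B_{N-j+1}v_j$, and (2) gives

$$\sum_{i=1}^{j-1}\gamma^{i-1}v_i+\gamma^{j-1}B_{N-j+1}v_j=c.\tag{8}$$

Fix distinct unit vectors $e_0,\dots,e_N\in\mathbb R^2$, and let $\varepsilon>0$ be small. Put $w_j=v_j$ for inner $j$ and $w_j=l_s+\varepsilon$ otherwise. A *move* consists of a direction, a centre and an image, as follows.

| Move | Direction | Centre | Image |
|---|---|---|---|
| follow | any unit vector | $-\sqrt{\kappa-1}$ | $\sqrt\lambda\,e_0$ |
| wait | $e_1$ | $\varepsilon$ | $\sqrt r\,e_1$ |
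| advance (case A only) | $e_j$, $1\le j<N$ | $2\varepsilon$ | $\sqrt{w_{j+1}/w_j}\;e_{j+1}$ |
| exit (case B only) | $e_1$ | $\sqrt{c/v_1-1}$ | $0$ |

Note that $c/v_1\ge B_N>1$. For small $\varepsilon$, the exit centre exceeds $2\varepsilon$, and the vectors $e_j$ are at least $\varepsilon$ apart.

We say that $(p,\omega)\in S^1\times\mathbb R$ *selects* a move if $p$ is a direction of that move and $\omega$ is within $\varepsilon/3$ of its centre. The selecting sets are a band and finitely many segments, and they are compact and disjoint. Hence there is a compactly supported Lipschitz map $Z:S^1\times\mathbb R\to\mathbb R^2$ that equals the corresponding image on each of them.

Let $\mathcal C$ be the set of all pairs (direction, centre), and put $\Xi=\min\{1,\operatorname{dist}(\cdot,\mathcal C)\}$. The state is $x=(z,\xi)\in\mathbb R^2\times\mathbb R$. For $z\ne0$, write $p=z/\|z\|$ and $\omega=u/\|z\|$, and define

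$$z^+=\|z\|\,Z(p,\omega),$$

$$\xi^+=\Theta\|z\|\,\Xi(p,\omega)+\Theta\min\Big\{\big(\|z\|-\sqrt{l_s}\big)_+,\ \big(\tfrac\varepsilon2\|z\|-u\big)_+\Big\}.$$

Set $f=0$ when $z=0$. The constant $\Theta>0$ will be chosen after $\varepsilon$.

The maps $\|z\|Z$ and $\|z\|\Xi$ are positively homogeneous of degree one in $(z,u)$. They are locally Lipschitz away from $(0,0)$, because $Z=0$ and $\Xi=1$ for large $|\omega|$. So they are globally Lipschitz, and so is $f$.

Take $V=\|x\|^2$, $Q=I$, $R=1$ and $K_0(x)=-\sqrt{\kappa-1}\,\|z\|$. On $\mathbb X_s$ we have $f(x,K_0(x))=(\sqrt\lambda\|z\|e_0,\,0)$. Choose centred boxes $\mathbb X$ and $\mathbb U$ large enough to contain $\mathbb X_s$, $K_0(\mathbb X_s)$ and the reference plan below. The system is then admissible.

*c) Every optimal plan starts by waiting.* Start at $z=\sqrt{w_1}\,e_1$. The dynamics do not depend on $\xi$, so its initial value adds the same constant to every plan's cost. We may therefore take $\xi=0$. Below, $o(1)$ refers to $\varepsilon\to0$ and does not depend on $\Theta$.

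The *reference plan* waits once. In case A it then advances $N-1$ times. In case B it exits and afterwards applies zero. It uses the exact centres, so $\xi$ stays zero, and its cost is

$$v_1+rF(c)+o(1).\tag{9}$$

Now consider an arbitrary plan. As long as it selects moves, $z$ takes only finitely many values, all on the rays through $e_0,\dots,e_N$. Suppose that at such a value $z\ne0$ one of two things happens:

- The plan selects no move. Then $\Xi\ge\varepsilon/3$.
- The plan follows while $\|z\|^2=l_s+\varepsilon$. Then $u\le\varepsilon\|z\|/3$, so the minimum in $\xi^+$ is bounded away from zero.

In either situation $\xi^+\ge\Theta\delta_\varepsilon$, for some $\delta_\varepsilon>0$ independent of $\Theta$ and of the plan. The cost is then at least $\gamma^N\min\{1,\alpha\}\Theta^2\delta_\varepsilon^2$. Choose $\Theta$ so that this exceeds $c$.

Every other plan that does not start by waiting has one of two forms:

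- It exits immediately, and its first stage costs at least $c+o(1)$.
- It advances $j-1\ge0$ times, to an inner index $j\le N$, and then follows. It must keep following, since no other move has direction $e_0$. By (8), it costs at least $c+o(1)$.

By (7) and (9), for small $\varepsilon$ the reference plan costs less than $c$ and less than all these plans. So every optimal plan starts by waiting, and $z^+=\sqrt r\,z$.

For item 3 we have $r=1$. Hence $z(t)$ is constant and non-zero, while $J(x(0))<c$.

For item 2 all indices are inner, so the lower bounds on plans that do not start by waiting use only the homogeneous terms of $f$. They therefore hold at $\sigma\sqrt{v_1}\,e_1$, for $0<\sigma\le1$, with all costs multiplied by $\sigma^2$. The scaled reference plan stays in the boxes, and its cost scales in the same way. Thus $\|z(t+1)\|^2=r\|z(t)\|^2$ as long as $\|z(t)\|^2\le v_1$. This proves item 2 with $\delta=v_1$. ∎

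### Proof of Theorem 2

*a) Item 1.* The condition on $\alpha$ follows from (3). It is equivalent to $B_1<S_1$. For $c\ge l_sB_1$ we have $\rho(c)=(c-l_s)/(\gamma\alpha l_s)$, so $c^\star=l_sS_1$. On $\mathbb X_s$, we have $J\le l_sB_1<c^\star$.

*b) Item 2.* Let $a=\gamma\lambda$, and let primes denote derivatives in $\alpha$, so that $B_k'=a^k$. If $\alpha\ge B_\infty$, then $B_1\le\alpha$, and

$$\rho_0=(1-1/B_N)/\gamma.\tag{10}$$

This is increasing in $\alpha$ and has the stated value at $B_\infty$.

For $\alpha\le B_\infty$, put $\varphi_k=1-(1-\alpha/B_1)\prod_{i=2}^k(1-1/B_i)$. Since $\varphi_N=1/B_N+(1-1/B_N)\varphi_{N-1}$, formula (3) becomes

$$\frac1{\gamma\rho_0}=\frac1{B_N-1}+\varphi_{N-1}.$$

Using $B_k-B_{k-1}=a^{k-1}(B_1-\alpha)$, we can write

$$1-\varphi_k=\Big(1-\frac{B_{k-1}}{B_k}\Big)\prod_{i=1}^{k-1}\Big(1+\frac{\kappa-1}{aB_i}\Big).$$

The first factor is non-negative and has derivative $-\kappa a^{k-1}/B_k^2$. The product is at least one and is non-increasing. Hence $\varphi_k'\ge\kappa a^{k-1}/B_k^2$. Since $B_N-1\ge aB_{N-1}$,

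$$\Big(\frac1{\gamma\rho_0}\Big)'\ge-\frac{a^N}{(B_N-1)^2}+\frac{\kappa a^{N-2}}{B_{N-1}^2}\ge\frac{(\kappa-1)a^{N-2}}{B_{N-1}^2}\ge0 .$$

*c) Item 4.* Each $B_k$ lies between $\alpha$ and $B_\infty$, so $B_k>\alpha_1$ by (4). Since $S_0=\alpha$ and $S_k=1+\gamma S_{k-1}$, it follows that

$$B_k<1+\gamma B_{k-1}\quad\text{and}\quad B_k<S_k,\qquad k\ge1.\tag{11}$$

Also, $\alpha<\alpha_+$ is equivalent to $B_N<D$.

Suppose first that $\alpha\le D$, so that $S_N\le D$. At $c=l_sS_N$, recursion (2) gives $y_j=l_sS_{N-j+1}>l_sB_{N-j+1}$. So for all nearby $c$, every $v_j$ equals $l_s$, and

$$P(c)=l_s(S_N-1),\qquad h_N(c)=c-l_s .$$

For $c<l_sS_N$ we also have $c-l_s<\gamma c$. Thus $\rho<1$ just below $l_sS_N$ and $\rho>1$ just above it.

Suppose now that $\alpha>D$, so that $S_N>D$ and $B_1\le\alpha$. Put $M_k=\max\{B_k,D\}$. By (11) and $D=1+\gamma D$,

$$h_k(l_sM_k)/\gamma=l_s(M_k-1)/\gamma\le l_sM_{k-1}.$$

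For $c\le l_sD$, induction gives $y_N\le l_sM_1\le\alpha l_s$. Hence

$$g(y_N)=\max\{y_N-\alpha l_s,\ (1-\alpha/B_1)y_N\}\le0,$$

and $F(c)=\gamma c$. Since $B_N<D$, we have $h_N(c)=c-l_s$ near $l_sD$. Thus $\rho<1$ just below $l_sD$. Just above it, $\rho(c)\ge(c-l_s)/(\gamma c)>1$.

In both cases Lemma 1 gives $\rho_0<1$ and the stated value of $c^\star$. On $\mathbb X_s$, we have $J\le l_sB_N<c^\star$.

*d) Item 3.* The minimum in item 2 is below one exactly when $\gamma>\gamma_\star$. In that case, continuity and item 2 show that $\{\alpha>0:\rho_0<1\}$ is an open interval containing $B_\infty$. By (10), its upper endpoint is $\alpha_+$. By part c), its lower endpoint is at most $\alpha_1$. ∎

### Proof of Corollary 1

By (4), we have $\gamma>\gamma_\star$ and $\alpha_1<\alpha<\alpha_+$, and (11) holds. Theorems 1 and 2 give exponential convergence from $\mathbb X_s$.

Let $x\in\Upsilon$, and suppose that the optimal prediction has $x_N\notin\mathbb X_s$. If no predicted state lies in $\mathbb X_s$, then $J(x)>\Gamma_Nd+\gamma^N\alpha l_s$, which is impossible. Otherwise let $x_{N-k}$ be the last one in $\mathbb X_s$, and put $v=V(x_{N-k})$. The cost of the plan from that state exceeds

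$$v+\gamma S_{k-1}l_s\ge S_kv\ge B_kv,$$

which contradicts optimality. Hence $x_N\in\mathbb X_s$.

Shifting the plan, appending $K_0$ and using $B_1\le\alpha$ gives $\gamma J(x^+)\le J(x)-\ell_0$. For $x\in\Upsilon\setminus\mathbb X_s$ it follows that

$$\gamma\big(J(x^+)-J(x)\big)\le(1-\gamma)J(x)-d\le-\gamma^N\big(d-(1-\gamma)\alpha l_s\big)<0 .$$

The trajectory therefore stays in $\Upsilon$ until it reaches $\mathbb X_s$, and it does so within a bounded number of steps. ∎

### Proof of Theorem 3

Let $\hat J$ be the optimal cost with the surrogate. Put

$$\nu=\Gamma_N\mu^2\ge\mu^2,\qquad\Delta=\alpha-\kappa-\gamma\lambda\alpha,\qquad q=(1-1/\alpha)/\gamma .$$

The hypotheses give $\alpha>1$, $\Delta>0$ and $0<q<1$. Fix $n\ge1$ with $\alpha q^n\le(1-q)/2$. Below, "for small $\nu$" means that $\nu/\min\{1,l_s\}$ is below a constant depending only on $(\alpha,\gamma,\lambda,\kappa,L,\Lambda)$. In particular, we assume $L^n\mu\le1$.

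*a) The demonstrator on the surrogate.* For $x\in\mathbb X_s$,

$$\sqrt{V(\hat f(x,K_0(x)))}\le\sqrt{\lambda V(x)}+\Lambda\mu .$$

So for small $\nu$, the set $\mathbb X_s$ is invariant for $\hat f$ under $K_0$. Squaring and applying Young's inequality gives

$$\ell(x,K_0(x))+\gamma\alpha V(\hat f(x,K_0(x)))\le\alpha V(x)+C_0\mu^2,$$

with $C_0=\gamma\alpha\Lambda^2(1+\gamma\alpha\lambda/\Delta)$. Hence following $K_0$ for at most $N$ steps from $x\in\mathbb X_s$ has predicted cost at most $\alpha V(x)+\zeta$, where $\zeta=C_0\nu$.

*b) Decay along the optimal prediction.* Suppose $\hat J(x)\le\alpha l_s+\zeta$. Let $x_i,u_i,\ell_i$ describe the optimal prediction. Define its tail costs by $T_N=\alpha V(x_N)$ and $T_i=\ell_i+\gamma T_{i+1}$, so that $T_0=\hat J(x)$.

If $i<N$ and $T_i\le\alpha l_s+\zeta$, then $\ell_i\ge V(x_i)\ge(T_i-\zeta)/\alpha$. For $x_i\in\mathbb X_s$ this follows from optimality and part a). Otherwise it follows from $V(x_i)>l_s$. Therefore

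$$T_{i+1}\le qT_i+(1-q)\bar\zeta,\qquad\bar\zeta=\frac{\zeta}{1-(1-\gamma)\alpha}\ge\zeta .$$

For small $\nu$ we have $\bar\zeta\le\alpha l_s$. Induction then gives, for all $i\le N$,

$$V(x_i)\le T_i\le\alpha l_s+\zeta\le2\alpha l_s,\qquad T_i\le q^iT_0+\bar\zeta .$$

Let $j=\min\{n,N\}$. If $j=N$, use $\alpha V(x_j)=T_j$. If $j<N$, use $V(x_j)\le T_n$. In both cases,

$$V(x_j)\le\max\{q,\tfrac12\}\,l_s+2\bar\zeta,\qquad\alpha V(x_j)-T_j\le\alpha(q^nT_0+\bar\zeta).\tag{12}$$

*c) A candidate at the true successor.* Start the surrogate at $x_1'=x^+=f(x,u_0)$ and apply $u_1,\dots,u_{j-1}$. By Assumption 2 and induction, the resulting states satisfy $\|x_i'-x_i\|\le L^{i-1}\mu\le1$ for $1\le i\le j$. By (12), $x_j'\in\mathbb X_s$ for small $\nu$. Complete the plan with $K_0$.

For any $\eta>0$, the Lipschitz bounds on $\sqrt\ell$ and $\sqrt V$ give

$$\hat J(x^+)\le(1+\eta)\Big[\sum_{i=1}^{j-1}\gamma^{i-1}\ell_i+\gamma^{j-1}\alpha V(x_j)\Big]+\Big(1+\frac1\eta\Big)(n+\alpha)\Lambda^2L^{2n}\mu^2+\zeta .$$

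The bracket equals $T_1+\gamma^{j-1}(\alpha V(x_j)-T_j)$. By (12) and the choice of $n$, it is at most $\frac{1+q}2T_0+(1+\alpha)\bar\zeta$. Choose $\eta$ so that $(1+\eta)\frac{1+q}2=\bar q$, where $\bar q=\frac{3+q}4$. Then

$$\hat J(x^+)\le\bar q\,\hat J(x)+C_1\nu,$$

with $C_1$ depending only on the listed constants.

For small $\nu$ we have $C_1\nu\le(1-\bar q)\alpha l_s$, so the set $\{\hat J\le\alpha l_s+\zeta\}$ is invariant. It contains $\mathbb X_s$ by part a). Iterating gives

$$V(x(t))\le\hat J(x(t))\le\bar q^{\,t}\alpha V(x(0))+\Big(C_0+\frac{C_1}{1-\bar q}\Big)\nu .$$

Take $C$ at least as large as the last coefficient, and large enough to enforce all the smallness conditions. On a compact set of pairs $(\alpha,\gamma)$ satisfying the hypotheses, $\alpha$ is bounded and $\gamma$, $\Delta$ and $1-q$ are bounded away from zero. The constants are therefore uniform there. ∎
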